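# Attributed Dynamic Network Embedding When Every Node Can Move: Existence of Stable Embeddings and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network embedding is stable if nodes in the same latent state are placed at the same point, whenever they are observed. The guarantees known for unfolded embeddings cover a weaker property, and we show that the stability lemma for attributed unfolded adjacency spectral embedding (AUASE) is false once other nodes move. We then determine what is possible under arbitrary movement, provided that every region of the latent space stays occupied. For any continuous kernel, with degrees growing faster than $\log n$, a single unsupervised polynomial-time method is stable and separates all states that are not related by a symmetry of the attributed model. No stable method separates more, and one generic scalar attribute removes every symmetry. For finite-rank kernels on a $k$-dimensional manifold, with a continuous symmetry that is broken by attributes of noise level $\sigma$, the minimax error of stable embedding is of exact order $\sqrt{\log n/(n\rho)}+\sigma/\sqrt n+(\sigma/n)^{2/(k+2)}$, where $\rho$ is the sparsity.

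## 1 Introduction

A predictor trained on past node embeddings can be applied to new ones only if a point of the embedding space keeps its meaning over time. The main theoretical approach to this requirement is unfolding, in which the adjacency matrices are concatenated and embedded together (Jones and Rubin-Delanchy, 2020; for recent developments see Corneck et al., 2026; Ezoe and Hisano, 2026). Gallagher et al. (2021) and Davis et al. (2023) prove that unfolded methods treat two node/time pairs alike when they have the same connection probability *to each named node*.

Ceccherini et al. (2025) add node attributes and ask for more. In their definition, two node/time pairs should be embedded alike when they have the same attribute distribution and the same connection probability *to each latent state*. Node classification needs this version: a theorist should stay at the same point even if other authors change field. Their Lemma 1 asserts it for AUASE. The proof, however, infers that the two rows of the mean matrix are equal, and this fails when other nodes move. Proposition 1 below is a counterexample that meets all five of their assumptions.

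This leaves open whether any informative method has the stronger property. We give three answers.

- **Existence.** An embedding that is stable under all movements and separates distinct states exists if and only if the attributed model has no nontrivial symmetry. In general, the orbit of a node's state is exactly what can be stably recovered (Theorems 1 and 3). No low-rank assumption, temporal smoothness or stationary node is needed.
- **The role of attributes.** One generic scalar attribute breaks all symmetries, whatever the dimension of the latent space (Theorem 3). In finite-rank models the attribute noise can be as large as $o(\sqrt n)$, so that the attributes say almost nothing about any single node (Theorem 2).
- **The cost.** We find the minimax rate up to constants (Theorems 2 and 4). With a bounded noise level, stability costs nothing beyond embedding one snapshot up to degree $n^{4/(k+2)}\log n$. Above that degree, further edges no longer improve the rate.

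Symmetry is a known obstruction. It appears as label switching in block models (Matias and Miele, 2017) and as rotational gauge freedom in dot product graphs. For the latter, Dalla Riva (2026) notes that unfolding is unsuited to moving positions, and aligns snapshots through known stationary nodes. Alignment by optimal transport (Agterberg et al., 2020) needs the latent distribution to stay fixed. Rooted subgraph densities describe positions and symmetries in a graphon (Lovász and Szegedy, 2015; Sogan and Rebafka, 2026), but they also change with that distribution.

Our first method avoids this dependence by recording which configurations occur, and ignoring how often. It is a rooted, attributed version of the curvature sets of Gromov (1999) and the motif sets of Chowdhury and Mémoli (2017). Its estimation step draws on Chatterjee (2015) and Zhang et al. (2017). Our second method compares close pairs, as Robins et al. (2008) do for regression functionals.

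## 2 Theory & Methods

At each time $t\in[T]$ we observe an adjacency matrix $A^{(t)}\in\{0,1\}^{n\times n}$ and attributes $C_i^{(t)}\in\mathbb R^p$, $i\in[n]$, with $p$ fixed. The sparsity $\rho\in(0,1]$ is treated as known, and
$$\varepsilon=\varepsilon_n=\sqrt{\log n/(n\rho)}.$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B(z,\delta)$ for a closed ball.

### 2.1 Embedding Procedures

The first procedure treats each snapshot separately. Let $\chi_1,\chi_2,\dots$ list the functions $\cos(\omega^\top c)$ and $\sin(\omega^\top c)$ with $\omega\in\mathbb Q^p$. A *pattern* of order $m\ge1$ is an array with edge entries indexed by $0\le a,b\le m$ and attribute entries indexed by $0\le a\le m$, $1\le l\le m$. A *template* is a pattern with rational entries in $[-1,1]$. Fix a list $\tau_1,\tau_2,\dots$ of all templates in which $\tau_q$ has order $m_q\le q$.

Some attribute coordinates may be declared noise-free. We write $e_i$ for this subvector of $C_i$, which may be empty.

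**Algorithm 1 (Template embedding).** For each snapshot $(A,C)$:

1. Split the nodes into odd and even halves. For each half $H$, with complement $H'$, let $M$ be the best rank-$2\lceil1/\varepsilon\rceil$ approximation of $A[H',H']/\rho$, with entries clipped to $[0,1]$. For $i\in H$ set $b_i=MA[H',i]/(\rho|H'|^{3/2})$.
2. For $i\in H$, let $N_i$ be the $\lceil\varepsilon^{1/2}n\rceil$ nodes $j\in H$ with the smallest values of $\|b_i-b_j\|+\|e_i-e_j\|$.
3. For all $i,j$, let $\hat F_{ij}$ be the average of $A/\rho$ over $N_i\times N_j$. Let $\hat\chi_{il}$ be the average of $\chi_l(C_j)$ over $j\in N_i$.
4. Let $\hat S_m(i_0,\dots,i_m)$ be the pattern with entries $\hat F_{i_ai_b}$ and $\hat\chi_{i_al}$. For $q\le\log\log n$ and $m=m_q$, output
$$\hat Y_{iq}=2^{-q}\min_{i_1,\dots,i_m\le\log^2n}\|\hat S_m(i,i_1,\dots,i_m)-\tau_q\|_\infty .$$

We regard $\hat Y_i$ as an element of $\ell^2$ by padding with zeros.

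The second procedure aligns ordinary spectral embeddings so that nearby nodes at different times have similar attributes. For a diagonal sign matrix $J$, let $\mathbb O(J)=\{Q:Q^\top JQ=J\}$. Every $Q\in\mathbb O(J)$ has $\|Q^{-1}\|=\|Q\|$.

**Algorithm 2 (Attribute-aligned spectral embedding).** The inputs are a dimension $d$, a noise level $\sigma$, a resolution $r_n$ and constants $R,K,r_0$.

1. For each $t$, set $\hat X^{(t)}=\rho^{-1/2}U|\Sigma|^{1/2}$, using the $d$ eigenvalues of $A^{(t)}$ that are largest in modulus, with the positive ones first. Let $J$ hold their signs at $t=1$.
2. Choose a maximal $r_0$-separated subset of the points $\hat X_i^{(1)}$. The nodes within $r_0$ of a chosen point form a *patch*.
3. Choose a maximal $r_n$-separated subset $\mathcal Q$ of $\{Q\in\mathbb O(J):\|Q\|\le R\}$.
4. For $t\ge2$, $Q\in\mathcal Q$ and each patch $B$, greedily build a maximal bipartite matching $\mathcal P=\mathcal P(Q,B)$ of pairs $(i,j)\in B\times[n]$ with $\|\hat X_i^{(1)}-Q\hat X_j^{(t)}\|\le Kr_n$, without using the attributes. Compute
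$$\mathcal L_t(Q)=\max_B\Big\{\Big\|\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\big(C_j^{(t)}-C_i^{(1)}\big)\Big\|+\frac{\sigma}{\sqrt{|\mathcal P|}}\Big\},$$
which is infinite if a matching is empty.
5. Output $\hat Y_i^{(t)}=\hat Q_t\hat X_i^{(t)}$, where $\hat Q_1=I$ and $\hat Q_t$ minimises $\mathcal L_t$.

### 2.2 Attributed Dynamic Network Model

We use the model of Ceccherini et al. (2025) with a compact state space and with its known scale factors removed.

**Definition 1 (Attributed dynamic latent position model).** Let $\mathcal Z$ be a compact metric space, $f:\mathcal Z^2\to[0,1]$ a continuous symmetric kernel, and $(G_z)_{z\in\mathcal Z}$ a weakly continuous family of laws on $\mathbb R^p$. The trajectories $(Z_i^{(1)},\dots,Z_i^{(T)})$ are i.i.d. over $i$. Their law, called the *dynamics*, is arbitrary and may depend on $n$. Its marginals are $\mu_1,\dots,\mu_T$. Given the states, the variables
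$$A_{ij}^{(t)}\sim\mathrm{Bernoulli}\big(\rho f(Z_i^{(t)},Z_j^{(t)})\big)\quad(i<j),\qquad C_i^{(t)}\sim G_{Z_i^{(t)}}$$
are independent. Under $G_z$ the noise-free subvector equals a constant $e(z)$.

**Definition 2 (Symmetry).** A symmetry is a bijection $\gamma$ of $\mathcal Z$ with $f(\gamma x,\gamma y)=f(x,y)$ and $G_{\gamma x}=G_x$ for all $x,y$. The symmetries form a group $\Gamma$. The model is *rigid* if $\Gamma$ is trivial.

### 2.3 Theoretical Results

Algorithm 1 is analysed under the first three assumptions below, and Algorithm 2 under the last two.

**Assumption 1 (Distinct states).** For $x\ne y$,
$$D(x,y):=\max\Big\{\sup_w|f(x,w)-f(y,w)|,\ \|e(x)-e(y)\|\Big\}>0 .$$

**Assumption 2 (Occupancy).** For every $\delta>0$, $\inf_{n,t,z}\mu_t(\mathbb B(z,\delta))>0$.

**Assumption 3 (Network sparsity).** $n\rho/\log n\to\infty$ and $2\le T\le n$.

**Assumption 4 (Finite rank).**

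- (a) $\mathcal Z$ spans $\mathbb R^d$ and lies in a smooth embedded $k$-dimensional submanifold $\mathcal M\subseteq\mathbb R^d$, and $f(x,y)=x^\top Jy$.
- (b) $T\ge2$ is fixed, and $\mu_t\ge\nu$ for a fixed measure $\nu$ with support $\mathcal Z$.
- (c) The mean $g(z)$ of $G_z$ is such that $g-g_0$ is $\eta_0$-Lipschitz on $\mathcal Z$, for a fixed $g_0\in C^1(\mathbb R^d,\mathbb R^p)$.
- (d) $\int e^{u^\top(c-g(z))}G_z(dc)\le e^{\sigma^2\|u\|^2/2}$ for all $u$ and $z$. Both $\sigma\ge1$ and the laws $G_z$ may depend on $n$.

**Assumption 5 (Rigidity of the mean).**

- (a) The only $Q\in\mathbb O(J)$ with $Q\mathcal Z=\mathcal Z$ and $g_0\circ Q=g_0$ on $\mathcal Z$ is $I$.
- (b) If $V^\top J+JV=0$, and for all $z\in\mathcal Z$ the vector $Vz$ is tangent to $\mathcal M$ at $z$ and $\nabla g_0(z)Vz=0$, then $V=0$.

Under Assumption 1, $D$ is a continuous metric on a compact space, so it induces the given topology. We use it as the metric on $\mathcal Z$. Some such condition is needed, because one noisy attribute draw cannot reliably distinguish two states that have the same connection profile and overlapping attribute laws. Assumption 2 lets the proportions of the states change freely, as long as no region empties. Section 3.3 shows that it cannot be dropped.

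Assumption 4 covers stochastic block models ($k=0$) and their degree-corrected and mixed-membership versions. It implies Assumption 1, and under it we use Euclidean distance. Assumption 5(b) follows from 5(a) when $\mathcal Z=\mathcal M$ is a compact manifold without boundary, since the flow $e^{sV}\in\mathbb O(J)$ then preserves both $\mathcal Z$ and $g_0$.

**Theorem 1 (Uniform consistency).** Under Assumptions 1–3 there is a continuous map $\psi:\mathcal Z\to\ell^2$, depending on $(\mathcal Z,f,G)$ but not on the dynamics, such that Algorithm 1 satisfies
$$\max_{i,t}\|\hat Y_i^{(t)}-\psi(Z_i^{(t)})\|\to0\quad\text{in probability}.$$
Moreover, $\psi(z)=\psi(z')$ if and only if $z'\in\Gamma z$.

Any continuous $\Gamma$-invariant function of the state is therefore a continuous function of $\psi$. If its values are known at time 1, nearest-neighbour prediction in the embedding recovers it uniformly at all later times.

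**Theorem 2 (Rate of convergence).** Fix $\mathcal Z,\mathcal M,J,\nu,g_0$ and $T$, and let Assumption 5 hold. There are positive constants $\eta_0,R,K,r_0,L$ with the following property. If
$$r_n=\sqrt{\frac{\log n}{n\rho}}+\frac{\sigma}{\sqrt n}+\Big(\frac\sigma n\Big)^{2/(k+2)}\to0,$$
then, for some $W\in\mathbb O(J)$ with $\|W\|\le L$, Algorithm 2 satisfies
$$\max_{i,t}\|\hat Y_i^{(t)}-WZ_i^{(t)}\|=O_{\mathbb P}(r_n),$$
uniformly over the dynamics and attribute laws allowed by Assumption 4.

### 2.4 Stability Properties

A constant embedding is trivially stable, so we pair stability with a converse.

**Definition 3.** An embedding is *stable* if for every $\eta>0$ there is $\delta>0$ such that, with probability tending to one, all node/time pairs satisfy
$$D(Z_i^{(s)},Z_j^{(t)})\le\delta\ \Longrightarrow\ \|\hat Y_i^{(s)}-\hat Y_j^{(t)}\|\le\eta .$$
It is *faithful* if for every $\delta>0$ there is $\eta>0$ such that, in the same sense, states at distance at least $\delta$ have embeddings at distance at least $\eta$.

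The cases $s=t$ and $i=j$ are uniform versions of the spatial and temporal stability of Ceccherini et al. (2025).

**Theorem 3 (Existence of stable embeddings).** Let Assumptions 1 and 3 hold, and consider all dynamics satisfying Assumption 2.

1. Algorithm 1 is stable under all of them. It is also faithful if the model is rigid.
2. Any method that is stable under all of them merges orbits. That is, for every $\gamma\in\Gamma$, the stability condition also holds with $D(\gamma Z_i^{(s)},Z_j^{(t)})$ in place of $D(Z_i^{(s)},Z_j^{(t)})$. Hence a method that is always stable and faithful exists if and only if the model is rigid.
3. Suppose that Assumption 1 holds with $e$ empty, and let $G_z=\mathrm{Normal}(g(z),1)$. The model is rigid for all $g$ in a dense $G_\delta$ subset of $C(\mathcal Z,\mathbb R)$.

To quantify both properties, call an embedding $(\Lambda,r)$-*accurate* if all pairs satisfy
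$$\Lambda^{-1}\|Z_i^{(s)}-Z_j^{(t)}\|-r\ \le\ \|\hat Y_i^{(s)}-\hat Y_j^{(t)}\|\ \le\ \Lambda\|Z_i^{(s)}-Z_j^{(t)}\|+r .$$
By Theorem 2, Algorithm 2 is $(L,O_{\mathbb P}(r_n))$-accurate. The next result applies to every method, with outputs in any metric space.

**Theorem 4 (Optimality).** Suppose that $\mathcal Z=\mathcal M$ is a compact manifold without boundary, $k\ge1$ and $0<f<1$. Suppose that $e^{sV}\mathcal Z=\mathcal Z$ for all $s$, for some $V\neq0$ with $V^\top J+JV=0$. Let $\pi$ be normalised volume on $\mathcal Z$, let $\nu=\pi/4$, and let $\sigma\ge2p(1+\max_{\mathcal Z}\|g_0\|)$.

For all $\Lambda\ge1$ and $\eta_0>0$ there is $c>0$ such that the following holds for large $n$. For every method, there are dynamics and attribute laws satisfying Assumption 4 under which, with probability at least $1/3$, the output is not $(\Lambda,c\min\{r_n,1\})$-accurate.

When Assumption 5 also holds, $r_n$ is thus the minimax rate. The error can be made to vanish if and only if $n\rho/\log n\to\infty$ and $\sigma=o(\sqrt n)$. For bounded $\sigma$, the rate equals the single-snapshot rate $\varepsilon_n$ if and only if $n\rho=O(n^{4/(k+2)}\log n)$, which always holds when $k\le2$.

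### 2.5 Parameter Selection

Neither method uses a weight $\alpha$ to balance edges against attributes. Algorithm 1 needs only $\rho$, and its minimisation examines $n^{o(1)}$ tuples per node. Algorithm 2 needs $d$, $k$, $\sigma$ and three constants, which are specified in Appendix B. Its grid has polynomial size for fixed $d$.

## 3 Examples

### 3.1 Comparison with AUASE

AUASE forms the blocks
$$A_C^{(t)}=\begin{bmatrix}(1-\alpha)A^{(t)}&\alpha C^{(t)}\\ \alpha C^{(t)\top}&0\end{bmatrix},$$
takes the rank-$d$ truncated SVD $U_A\Sigma_AV_A^\top$ of $A_C=(A_C^{(1)}|\cdots|A_C^{(T)})$, and outputs the rows of $V_A\Sigma_A^{1/2}$.

**Proposition 1.** Let $T=2$ and $\rho=1$. Take two equally likely states, with $f=a$ within states and $f=b$ between them, where $0<b<a<1$. Let each node switch state with probability $q\in(0,1)$. For any attribute laws with finite variance and any fixed $\alpha\in[0,1)$ and $d\ge3$, there is $c>0$ such that, with probability tending to one, AUASE gives
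$$\|\hat Y_i^{(1)}-\hat Y_i^{(2)}\|\ge c$$
for all but $o(n)$ of the nodes that do not switch.

Take centred Gaussian attributes with a different variance in each state. The mean of $A_C$ then has three nonzero singular values, all of order $n$, and the five assumptions of Ceccherini et al. (2025) hold. Their Lemma 1 would give a displacement of $O_{\mathbb P}(\sqrt{\log n/n})$, which contradicts the proposition because nodes are exchangeable. This model is rigid, so Algorithm 1 is stable and faithful on it. The example does not affect the guarantees of Gallagher et al. (2021) or Davis et al. (2023).

### 3.2 A Sphere with One Attribute

Let $\mathcal Z=\{(2^{-1/2},u/2):u\in S^k\}$ and $J=I$, so that $f=1/2+u^\top u'/4$. The kernel is invariant under all orthogonal maps of $u$. Without attributes, every stable method therefore merges all states.

Now add one attribute with mean $g_0=\sum_{l=1}^{k+1}(lu_l^2+u_l)$. An orthogonal map preserving $g_0$ preserves its even part, so it is a diagonal sign matrix. It also preserves the odd part, so it is the identity. Theorems 2 and 4 apply. For $k=4$, $\rho=1$ and a large constant $\sigma$, the optimal error is of order $n^{-1/3}$, although each snapshot can be embedded with error $\sqrt{\log n/n}$.

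### 3.3 Unoccupied States

Let $\mathcal Z=\{1,2,3,4\}$ with no attributes, and let $f(x,y)$ be an injective function of $|x-y|$. Start the nodes uniformly on $\{1,2,3\}$. The data have the same law whether all nodes stay still or all move up by one. A method stable in both cases merges states 1 and 2, although no symmetry relates them.

## 4 Conclusion

When nodes move freely over an occupied latent space, symmetry is the only obstruction to stable embedding. Attributes can remove it even when they are very weak, and in the setting of Theorem 4 the resulting rate is known exactly.

The results are theoretical, and we have not tested the algorithms on data. Theorem 1 gives no rate, and Algorithm 2 is not adaptive and has cost exponential in $d^2$. The lower bound ranges over a Lipschitz neighbourhood of $g_0$ and over sub-Gaussian noise laws, so narrower classes may allow a smaller third term in $r_n$. A growing number of attributes is not covered.

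# Supplementary Material

Constants $c,C>0$ may change from line to line. For one snapshot, let $F=(f(Z_i,Z_j))_{i,j}$. When $\varepsilon\le1$, the matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-n^{-2}$,
$$\|A-\rho F\|\le C\sqrt{n\rho\log n}=C\varepsilon n\rho.\tag{1}$$

## A Proof of Theorem 1

**Proposition 2.** Under Assumption 1, every map $\gamma:\mathcal Z\to\mathcal Z$ that preserves $f$ and $G$ is a bijective isometry for $D$.

*Proof.* The map preserves $e$. Restricting the supremum in $D(\gamma x,\gamma y)$ to points $\gamma w$ gives $D(\gamma x,\gamma y)\ge D(x,y)$. A self-map of a compact metric space that decreases no distance is a bijective isometry (Burago et al., 2001, Theorems 1.6.14–15). ∎

Let $\bar\chi_l(z)=\int\chi_l\,dG_z$. These functions are continuous, and together they determine $G_z$. Let $S_m(z_0,\dots,z_m)$ be the pattern with entries $f(z_a,z_b)$ and $\bar\chi_l(z_a)$. With $m=m_q$, define
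$$\psi_q(z)=2^{-q}\min_{z_1,\dots,z_m\in\mathcal Z}\|S_m(z,z_1,\dots,z_m)-\tau_q\|_\infty .$$

**Proposition 3.** The map $\psi$ is continuous, and $\psi(z)=\psi(z')$ if and only if $z'\in\Gamma z$.

*Proof.* Continuity follows from the uniform continuity of $S_m$ and the bound $\psi_q\le2^{1-q}$. Invariance under $\Gamma$ is immediate.

Suppose that $\psi(z)=\psi(z')$. For every $m$, the compact sets $S_m(z,\mathcal Z^m)$ and $S_m(z',\mathcal Z^m)$ are at the same distance from each template of order $m$. Templates are dense, so the two sets are equal.

Each of the conditions
$$\gamma z=z',\qquad f(\gamma x,\gamma y)=f(x,y),\qquad\bar\chi_l(\gamma x)=\bar\chi_l(x)$$
defines a closed subset of the compact product space $\mathcal Z^{\mathcal Z}$. Any finitely many of them concern entries of one pattern $S_m(z,z_1,\dots,z_m)$, where we repeat points if needed to make $m$ large. They are satisfied by reading $\gamma$ from a tuple $(z',z_1',\dots,z_m')$ with the same pattern. By compactness, one map satisfies all the conditions. It is a symmetry by Proposition 2. ∎

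**Proposition 4.** For each fixed $l$, the errors $|\hat F_{ij}-f(Z_i,Z_j)|$ and $|\hat\chi_{il}-\bar\chi_l(Z_i)|$ tend to zero in probability, uniformly over $i$, $j$ and $t$.

*Proof.* Each event below fails with probability $o(1/n)$ in a given snapshot, and each $o(\cdot)$ term is uniform, so a union bound covers all $t$. By Assumption 2 and Hoeffding's inequality on a finite net, for each fixed $\delta>0$ there is $\kappa(\delta)>0$ such that every $\delta$-ball contains at least a fraction $\kappa(\delta)$ of the states in each half.

*Step 1: the matrix $M$.* Put $F'=F[H',H']$, $A'=A[H',H']/\rho$ and $m=2\lceil1/\varepsilon\rceil$. Let a subscript $m$ denote best rank-$m$ approximation, and let $s_{m+1}$ be the $(m+1)$th singular value of $F'$.

Since $m\to\infty$, we can partition $\mathcal Z$ into at most $m/2$ cells of diameter $o(1)$. Thus $F'$ is within Frobenius distance $o(n)$ of a matrix of rank at most $m/2$. It follows that $\|F'-F'_m\|_F=o(n)$ and $\sqrt m\,s_{m+1}=o(n)$. We have $\|A'_m-F'_m\|\le2\|A'-F'_m\|$, so (1) gives
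$$\|A'_m-F'_m\|_F\le2\sqrt{2m}\,(C\varepsilon n+s_{m+1})=o(n).$$
Clipping does not increase any entry's error. Hence $\|M-F'\|_F=o(n)$.

*Step 2: the vectors $b_i$.* Given the states, $A[H',i]$ is independent of $M$ for $i\in H$. By Bernstein's inequality, all entries of $M(A-\rho F)[H',i]$ are $O(\varepsilon n\rho)$. With Step 1, this gives
$$\big\|b_i-F'F[H',i]/|H'|^{3/2}\big\|=o(1).$$
Let $\hat\mu$ be the empirical law of the states in $H'$. For $x=Z_i$ and $y=Z_j$, put
$$u=f(x,\cdot)-f(y,\cdot),\qquad v(w)=\int f(w,w')u(w')\,\hat\mu(dw').$$
Then $\|b_i-b_j\|=\|v\|_{L^2(\hat\mu)}+o(1)$, and $|v|\le D(x,y)$.

The function $u$ is 2-Lipschitz and $v$ is 1-Lipschitz. If $\sup|u|\ge\delta$, then $|u|\ge\delta/2$ on a ball of radius $\delta/4$, so
$$v(x)-v(y)=\int u^2\,d\hat\mu\ge\theta:=\kappa(\delta/4)\,\delta^2/4.$$
Hence $|v|\ge\theta/4$ on a ball of radius $\theta/4$, and $\|v\|_{L^2(\hat\mu)}\ge\kappa(\theta/4)^{1/2}\theta/4$.

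*Step 3: the neighbourhoods.* By Step 2, for each $\delta>0$ there is $\delta'>0$ such that $\|b_i-b_j\|+\|e_i-e_j\|$ is at least $4\delta'-o(1)$ when $D(Z_i,Z_j)\ge\delta$. It is at most $2\delta'+o(1)$ when $D(Z_i,Z_j)\le\delta'$. For large $n$, at least $\kappa(\delta')|H|>|N_i|$ nodes $j$ are of the second kind. So all states in $N_i$ are within $\delta$ of $Z_i$. By (1),
$$|\hat F_{ij}-f(Z_i,Z_j)|\le2\delta+\frac{\|A-\rho F\|}{\rho\,\varepsilon^{1/2}n}\le2\delta+C\varepsilon^{1/2}.$$
The sets $N_i$ are determined by the states and the graph, and $|N_i|\ge n^{3/4}$. Hoeffding's inequality and the uniform continuity of $\bar\chi_l$ give the claim for $\hat\chi_{il}$. ∎

*Proof of Theorem 1.* For fixed $\delta$, the states of the first $\log^2n$ nodes are $\delta$-dense in every snapshot, except with probability at most $CTe^{-c\log^2n}\to0$. Proposition 4 then gives $\max_{i,t}|\hat Y_{iq}^{(t)}-\psi_q(Z_i^{(t)})|\to0$ in probability for each fixed $q$. With probability tending to one, both terms are at most $3\cdot2^{-q}$ for all $q$, so the convergence holds in $\ell^2$. Proposition 3 completes the proof. ∎

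## B Proof of Theorem 2

All statements in this appendix are uniform over Assumption 4. The first proposition is a version of a known bound (Rubin-Delanchy et al., 2022). To obtain the exact logarithmic factor, we prove it by the leave-one-out method of Abbe et al. (2020).

**Proposition 5.** There is $L\ge1$ such that, with probability tending to one, for each $t$ there is $W_t\in\mathbb O(J)$ with $\|W_t\|\le L$ and $\max_i\|\hat X_i^{(t)}-W_tZ_i^{(t)}\|\le L\varepsilon$.

*Proof.* Drop $t$ and condition on the $n\times d$ matrix of states $Z$. With probability tending to one, $Z^\top Z\succeq cnI$. Put $P=\rho ZJZ^\top$ and $E=A-P$. By (1) and Weyl's inequality, $A$ has $d$ eigenvalues of modulus of order $n\rho$, with signs $J$. The others are $O(\varepsilon n\rho)$.

Let $A^{[i]}$ be $A$ with row and column $i$ replaced by those of $P$, so that $\|A^{[i]}-P\|\le\|E\|$. Let $\Pi$, $\Pi^{[i]}$ and $\Pi^0$ project onto the leading $d$-dimensional eigenspaces of $A$, $A^{[i]}$ and $P$. Let $a$ be the largest row norm of $\Pi$, and $a'$ the largest row norm of any $\Pi^{[i]}$.

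The row $E_i$ is independent of $\Pi^{[i]}$. Bernstein's inequality gives, for all $i$,
$$\|E_i\Pi^{[i]}\|\le C(\sqrt{\rho\log n}+a'\log n)=Cn\rho(\varepsilon n^{-1/2}+\varepsilon^2a').$$
By the Davis–Kahan theorem, $\|\Pi-\Pi^0\|\le C\varepsilon$ and
$$\|\Pi-\Pi^{[i]}\|\le\frac{C\|(A-A^{[i]})\Pi^{[i]}\|}{n\rho}\le\frac{C(\|E_i\Pi^{[i]}\|+\|E\|a')}{n\rho}\le C\varepsilon(n^{-1/2}+a').$$
Hence $a'\le C(a+n^{-1/2})$ and $\|E_i\Pi\|\le Cn\rho(\varepsilon n^{-1/2}+\varepsilon^2a)$. Also
$$a\le C\max_i\|A_i\Pi\|/(n\rho)\le Cn^{-1/2}+C\varepsilon^2a,$$
so $a\le Cn^{-1/2}$. Row $i$ of $A\Pi-P$ equals $E_i\Pi+P_i(\Pi-\Pi^0)$, and therefore has norm $O(\varepsilon\rho\sqrt n)$.

Now $A\Pi=\rho\hat XJ\hat X^\top$. Multiply $(A\Pi-P)/\rho$ on the right by $\hat X(\hat X^\top\hat X)^{-1}J$, which has norm $O(n^{-1/2})$. This gives $\hat X_i=W_0Z_i+O(\varepsilon)$ for all $i$, with a common bounded matrix $W_0$. Substituting back gives $\|Z(W_0^\top JW_0-J)Z^\top\|=O(\varepsilon n)$. Thus $N=JW_0^\top JW_0$ satisfies $N=I+O(\varepsilon)$ and $N^\top J=JN$. Define $N^{-1/2}$ by its power series. Then $W=W_0N^{-1/2}$ lies in $\mathbb O(J)$ and equals $W_0+O(\varepsilon)$. ∎

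**Proposition 6.** Under Assumption 5 there is $c_0>0$ with the following property. For each $Q\in\mathbb O(J)$ with $\|Q\|\le L^4$ and $\delta=\|Q-I\|>0$, there are $z\in\mathcal Z$ and a unit vector $u$ such that all $x,y\in\mathcal Z$ satisfy
$$\|x-z\|\le c_0,\quad\|y-Qx\|\le c_0\delta\quad\Longrightarrow\quad u^\top(g_0(y)-g_0(x))\ge c_0\delta .$$
If $\eta_0$ is small enough, the same holds for $g$ with lower bound $c_0\delta/2$.

*Proof.* Suppose not. Then for each $m$ the property fails with $c_0=1/m$ at some $Q_m$, and we put $\delta_m=\|Q_m-I\|$. Pass to a subsequence with $Q_m\to Q$ and $(Q_m-I)/\delta_m\to V$. For every $z$ and $u$ there are $x_m,y_m\in\mathcal Z$ with
$$x_m\to z,\qquad\|y_m-Q_mx_m\|\le\delta_m/m,\qquad u^\top(g_0(y_m)-g_0(x_m))<\delta_m/m .$$

If $Q\ne I$, taking limits for all $u$ gives $Qz\in\mathcal Z$ and $g_0(Qz)=g_0(z)$. Proposition 2, applied without attributes, gives $Q\mathcal Z=\mathcal Z$. This contradicts Assumption 5(a).

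If $Q=I$, then $\|V\|=1$, $V^\top J+JV=0$ and $(y_m-x_m)/\delta_m\to Vz$. Both points tend to $z$ within $\mathcal M$, so $Vz$ is tangent to $\mathcal M$. Since $g_0$ is $C^1$, we also get $u^\top\nabla g_0(z)Vz\le0$ for all $u$. This contradicts Assumption 5(b).

The last claim holds because $\|y-x\|\le(\max_{\mathcal Z}\|z\|+c_0)\delta$. ∎

**Proposition 7.** Fix $t\ge2$ and a Borel set $\Omega\subseteq\mathcal Z$ with $\nu(\Omega)>0$. Let $h=h_n\le1$ satisfy $n^2h^k\to\infty$. With probability tending to one, there are at least $c\min\{n,n^2h^k\}$ disjoint pairs $(i,j)$ with $Z_i^{(1)},Z_j^{(t)}\in\Omega$ and $\|Z_i^{(1)}-Z_j^{(t)}\|\le h$.

*Proof.* Partition $\Omega$ into $N\le Ch^{-k}$ cells of diameter at most $h$, and put $q=\min\{1/n,\nu(\Omega)/(2N)\}$. Give each cell $\lfloor\nu(\text{cell})/q\rfloor$ boxes. There are at least $\nu(\Omega)/(2q)$ boxes in total.

Use the odd nodes at time 1 and the even nodes at time $t$, whose states are independent. Since $\mu_1,\mu_t\ge\nu$, auxiliary randomness lets us place each node in at most one box of its own cell, so that each box has probability exactly $q$.

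A box receives both an odd and an even node with probability at least $c(nq)^2$. These events are pairwise nonpositively correlated, because $1-2q\le(1-q)^2$. The number of such boxes thus has mean at least $cn^2q\ge c'\min\{n,n^2h^k\}$, and variance at most its mean. Apply Chebyshev's inequality. ∎

*Proof of Theorem 2.* Take $\eta_0$ from Proposition 6, and set
$$R=L^2,\qquad r_0=c_0/(3L),\qquad K=2L+L^3+L\max_{\mathcal Z}\|z\|.$$
Fix $t\ge2$, and write $x_i=Z_i^{(1)}$ and $y_j=Z_j^{(t)}$. Condition on the states and graphs, and work on the following events, whose probability tends to one:

- the conclusion of Proposition 5 holds;
- the points $x_i$ are $c_0/6$-dense in $\mathcal Z$;
- the conclusion of Proposition 7 holds with $h=r_n$ for each ball of radius $r_0/(4L)$ centred on a fixed finite $r_0/(8L)$-net of $\mathcal Z$.

The matchings are now fixed, and the attribute noises are independent.

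Put $Q_*=W_1W_t^{-1}$. For $Q\in\mathcal Q$, put $\tilde Q=W_t^{-1}Q^{-1}W_1$ and $\delta(Q)=\|\tilde Q-I\|$. Then $\|\tilde Q\|\le L^4$. Since $Q_*-Q=QW_t(\tilde Q-I)W_t^{-1}$, the quantities $\delta(Q)$ and $\|Q-Q_*\|$ agree within a factor $L^4$. Every pair matched under $Q$ satisfies
$$\|y_j-\tilde Qx_i\|\le2L^3Kr_n.\tag{2}$$

*A nearly correct alignment has a small score.* Choose $Q_0\in\mathcal Q$ within $r_n$ of $Q_*$. By the choice of $K$, every pair with $\|x_i-y_j\|\le r_n$ meets the distance condition under $Q_0$. For large $n$, each patch contains all nodes whose state is within $r_0/(2L)$ of its centre's state, and so all nodes in one of the net balls. A maximal matching has at least half the maximum size. Therefore
$$|\mathcal P(Q_0,B)|\ge c\min\{n,n^2r_n^k\}\ge c\,\sigma^2/r_n^2 .$$
By (2), matched pairs have $\|g(y_j)-g(x_i)\|\le Cr_n$. The averaged noise has mean square at most $2p\sigma^2/|\mathcal P|$, and the number of patches is bounded. So for any $\beta>0$ there is $\lambda$ such that $\mathcal L_t(Q_0)\le\lambda r_n$ with probability at least $1-\beta$.

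*Distant alignments have large scores.* Let $m_0\ge\max\{2L^3K,4\lambda\}/c_0$ be an integer, and suppose that $\delta=\delta(Q)\ge m_0r_n$. Apply Proposition 6 to $\tilde Q$ to obtain $z$ and $u$. Take a patch containing a node with state within $c_0/6$ of $z$. All its states are within $c_0/6+2Lr_0+o(1)\le c_0$ of $z$. By (2), all its matched pairs satisfy
$$u^\top(g(y_j)-g(x_i))\ge c_0\delta/2.$$
If $\mathcal L_t(Q)\le\lambda r_n$, then $\sigma/\sqrt{|\mathcal P|}\le\lambda r_n$ for this patch, and the averaged noise in direction $u$ is at most $-c_0\delta/4$. That average is sub-Gaussian with variance proxy $2\sigma^2/|\mathcal P|$. Hence
$$\mathbb P\big(\mathcal L_t(Q)\le\lambda r_n\big)\le\exp\{-c_0^2\delta^2/(64\lambda^2r_n^2)\}.$$
At most $Cm^{d^2}$ grid points have $\delta(Q)\le(m+1)r_n$. It follows that
$$\mathbb P\big(\delta(\hat Q_t)\ge m_0r_n\big)\le\beta+\sum_{m\ge m_0}Cm^{d^2}e^{-c_0^2m^2/(64\lambda^2)},$$
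which is below $2\beta$ for large $m_0$. Thus $\|\hat Q_t-Q_*\|=O_{\mathbb P}(r_n)$, and the theorem holds with $W=W_1$. ∎

## C Proof of Theorem 3

*Part 1.* Apply Theorem 1. The map $\psi$ is uniformly continuous. In a rigid model it is injective, so by compactness its inverse is also uniformly continuous.

*Part 2.* Form new dynamics by applying $\gamma$ to all states at time 1. They satisfy Assumption 2 because $\gamma$ is an isometry. The conditional law of the data is unchanged, so the two models can be coupled to have identical data and output.

Given $\eta$, let $\delta$ witness stability with tolerance $\eta/3$ under both dynamics. With probability tending to one, snapshots 1 and 2 are $\delta/3$-dense. Suppose that $D(\gamma Z_i^{(s)},Z_j^{(t)})\le\delta/3$. Choose $Z_{i'}^{(1)}$ within $\delta/3$ of $Z_i^{(s)}$, and $Z_{j'}^{(2)}$ within $\delta/3$ of $Z_j^{(t)}$. Then $D(\gamma Z_{i'}^{(1)},Z_{j'}^{(2)})\le\delta$. Consider the chain
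$$\hat Y_i^{(s)},\quad\hat Y_{i'}^{(1)},\quad\hat Y_{j'}^{(2)},\quad\hat Y_j^{(t)}.$$
Its outer steps have length at most $\eta/3$ by stability under the original dynamics. Its middle step has length at most $\eta/3$ by stability under the new dynamics. This proves the first claim. If $\gamma z\ne z$, occupancy provides nodes near both $z$ and $\gamma z$, so the method is not faithful.

*Part 3.* The symmetries of $f$ alone form a compact set in the uniform metric, by Proposition 2 and the Arzelà–Ascoli theorem. For $\eta>0$, let $\mathcal U_\eta$ be the set of $g$ that are preserved by no such map $\gamma$ with $\max_zD(\gamma z,z)\ge\eta$. By compactness, $\mathcal U_\eta$ is open. By Baire's theorem, it suffices to show that it is dense.

Take a finite $\eta/4$-net $z_1,\dots,z_m$. Any $g$ can be uniformly approximated by a continuous $g_1$ that takes distinct constant values $c_a$ on disjoint balls $\mathbb B(z_a,2r)$, for some small $r$. The values of $g_1$ at its local maxima form a countable set, since each is the maximum of $g_1$ over a member of a countable base.

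Choose arbitrarily small $s_a>0$ such that the intervals $[c_a,c_a+s_ar]$ are disjoint and their right endpoints avoid that set. Put
$$g_2=g_1+\sum_as_a\big(r-D(\cdot,z_a)\big)_+ .$$
Then $z_a$ is the only local maximum of $g_2$ with value $c_a+s_ar$. An isometry that preserves $g_2$ therefore fixes the net, and moves no point by more than $\eta/2$. Hence $g_2\in\mathcal U_\eta$. ∎

## D Proof of Theorem 4

For a mean $\xi\in\mathbb R^p$ with $\|\xi\|\le\sigma/(2p)$, we use the attribute law that gives probability $(1\pm p\xi_l/\sigma)/(2p)$ to $\pm\sigma$ times the $l$th coordinate vector. This law has mean $\xi$ and is affine in $\xi$. It satisfies Assumption 4(d) by Hoeffding's lemma. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}(\xi,\xi')\le2p\|\xi-\xi'\|^2/\sigma^2.\tag{3}$$
Put
$$h=\min\big\{1,\max\{\sigma/\sqrt n,(\sigma/n)^{2/(k+2)}\}\big\}.$$
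It suffices to prove the theorem separately with $\min\{\varepsilon,1\}$ and with $h$ in place of $\min\{r_n,1\}$. Below, $c_1$ is a sufficiently small constant.

### D.1 The Single-Snapshot Term

This is a standard exact-recovery argument; see Yan and Levin (2023) for related bounds. Choose $z,z'\in\mathcal Z$ at distance $\theta=c_1\min\{\varepsilon,1\}$. Let $g=g_0$, and draw all states independently from $\pi/2+(\delta_z+\delta_{z'})/4$.

Let $m=\lfloor n^{1/4}\rfloor$. Reveal all states, except which of $z,z'$ is held by each of the first $m$ time-1 nodes in $\{z,z'\}$. With probability tending to one these nodes exist, as does a revealed time-1 node in state $z$. A $(\Lambda,r)$-accurate embedding with $r<\theta/(2\Lambda)$ determines all the hidden states: a hidden node is within $r$ of that revealed node exactly when its state is $z$.

Replace the edges among the hidden nodes by independent $\mathrm{Bernoulli}(\rho f(z,z))$ variables. This changes the law by a divergence of at most $Cm^2\rho\theta^2=o(1)$. It leaves $m$ independent binary testing problems, each with divergence at most $C(n\rho+1)\theta^2\le(\log n)/8$.

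A binary test with equal priors errs with probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Chapter 2). All $m$ answers are therefore correct with probability at most $(1-n^{-1/8}/4)^m+o(1)\to0$.

### D.2 The Alignment Terms

We hide a small rotation by perturbing the state density and the attribute mean together. Joint perturbations of this kind go back to Robins et al. (2009). The squared partition of unity, the reweighted prior and the factorisation over components also appear, for variance estimation, in Aronow and Lopatto (2026).

*Construction.* Take a maximal $h$-separated set $\{z_l\}\subset\mathcal Z$. Normalise the functions $(2-\|z-z_l\|/h)_+$ to obtain $\varphi_l$ with $\sum_l\varphi_l^2=1$ on $\mathcal Z$. At most $5^d$ of them are nonzero at any point.

For signs $\zeta=(\zeta_l)$, put $w_\zeta=\sum_l\zeta_l\varphi_l$. Then $|w_\zeta|\le C$, and $w_\zeta$ is $C/h$-Lipschitz. Fix a constant $a>0$ with $|aw_\zeta|\le1/2$, and define
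$$s=c_1h,\qquad Q=e^{sV},\qquad\Delta=g_0\circ Q-g_0,\qquad p_\zeta=1+aw_\zeta,\qquad g_\zeta=g_0+w_\zeta\Delta/a .$$
On $\mathcal Z$ we have $\|\Delta\|\le Cs$. The Lipschitz constant of $\Delta$ tends to zero with $s$, because $g_0$ is $C^1$. For small $c_1$, the function $g_\zeta-g_0$ is therefore $\eta_0$-Lipschitz and bounded by one.

Draw $\zeta$ with probability proportional to $(\int p_\zeta\,d\pi)^n$. Given $\zeta$, draw independent points $v_i^{(t)}$, with law proportional to $p_\zeta\pi$ at $t=2$ and law $\pi$ at other times. Consider two hypotheses.

- Under $\mathcal H_0$, all states equal $v_i^{(t)}$ and the attribute mean is $g_\zeta$.
- Under $\mathcal H_1$, the time-2 states are instead $Qv_i^{(2)}$ and the attribute mean is $g_0$.

For every $\zeta$, both models satisfy Assumption 4. Indeed, the normalised density is at least $1/3$, and the Jacobian of $Q$ on $\mathcal Z$ is close to one. Reveal all the points $v_i^{(t)}$. Since $Q$ preserves $f$, the joint law of $\zeta$, these points and the graphs is the same under both hypotheses.

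*The hypotheses are close.* Given the points and graphs, the posterior of $\zeta$ is proportional to $\prod_ip_\zeta(v_i^{(2)})$. Join two of the $nT$ points if they are within $4h$ of each other. Different components involve disjoint sets of signs, so their attributes are conditionally independent under both hypotheses.

For uniform signs, $w_\zeta(v)$ has mean zero and variance one. At an isolated point $v$, its posterior mean is therefore zero if $t\ne2$. If $t=2$, its posterior mean is
$$\mathbb E[w_\zeta(1+aw_\zeta)]\big/\mathbb E[1+aw_\zeta]=a .$$
Under $\mathcal H_0$, the conditional attribute mean at $v$ is thus $g_0(v)$ in the first case and $g_0(Qv)$ in the second. These are its values under $\mathcal H_1$. The attribute law is affine in its mean, so isolated points contribute no divergence.

By convexity and (3), any other component contributes at most $Cs^2/\sigma^2$ per point. The expected number of non-isolated points is at most $C\min\{n,n^2h^k\}$, which is at most $C\sigma^2/h^2$ by the definition of $h$. The total divergence is therefore at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/10$.

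*An accurate embedding distinguishes them.* Since $\mathcal Z$ spans $\mathbb R^d$, there are a fixed ball $\Omega$ in $\mathcal Z$ and $c_2>0$ such that $\|Qz-z\|\ge c_2s$ on $\Omega$. We have $n^2h^k\ge n^{4/(k+2)}\to\infty$. By Proposition 7, with probability tending to one there are points $v_i^{(1)},v_j^{(2)}\in\Omega$ within $c_2s/(4\Lambda^2)$ of each other. Take the first such pair.

Suppose that the embedding is $(\Lambda,r)$-accurate with $r=c_2s/(5\Lambda)$. Then
$$\|\hat Y_i^{(1)}-\hat Y_j^{(2)}\|\le0.45\,c_2s/\Lambda\ \text{ under }\mathcal H_0,\qquad\|\hat Y_i^{(1)}-\hat Y_j^{(2)}\|\ge0.55\,c_2s/\Lambda\ \text{ under }\mathcal H_1 .$$
Thresholding this distance gives a test, and the two error probabilities of any test sum to at least $9/10$. Accuracy therefore fails with probability at least $0.45-o(1)$ under one of the hypotheses, and hence under one of the models that it averages over. ∎

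## E Proof of Proposition 1

Form $P_0$ from $A_C$ by replacing each $A^{(t)}$ with $(f(Z_i^{(t)},Z_j^{(t)}))_{i,j}$ and each attribute block with zero. Its columns lie in the span of the indicator of the $n$ nodes and the indicators of the first state at times 1 and 2. So its rank is at most three.

The attribute blocks have Frobenius norm $O_{\mathbb P}(\sqrt n)$. With (1), this shows that the truncation $\hat A=U_A\Sigma_AV_A^\top$ satisfies
$$\|\hat A-P_0\|_F\le2\sqrt{d+3}\,\|A_C-P_0\|=O_{\mathbb P}(\sqrt{n\log n}).$$
Hence, with probability tending to one, all but $o(n)$ columns of $\hat A$ are within $n^{1/4}$ of the corresponding columns of $P_0$.

Suppose that node $i$ does not switch. Its two columns in $P_0$ differ by $(1-\alpha)(a-b)$ in absolute value in the row of every node that does switch. There are $(q+o_{\mathbb P}(1))n$ such rows, so the two columns are at least $c\sqrt n$ apart. Its columns in $\hat A$ are $U_A\Sigma_A^{1/2}\hat Y_i^{(1)}$ and $U_A\Sigma_A^{1/2}\hat Y_i^{(2)}$, and $\|\Sigma_A\|\le2n$ with probability tending to one. For all but $o(n)$ such nodes,
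$$\|\hat Y_i^{(1)}-\hat Y_i^{(2)}\|\ge\frac{c\sqrt n-2n^{1/4}}{\sqrt{2n}},$$
which is bounded away from zero. ∎
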